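# The Round Complexity of Successive Over-Relaxation Preconditioning in Distributed Linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed IPG-SOR algorithm of Liu and Chakrabarti aims at few communication rounds, but its server holds the collective data and its agents send $d^2$ numbers per round. This paper determines the cost of its successive over-relaxation (SOR) step when the data stay with two or more agents and each reply has $B$ bits. Fix the relaxation and regularization parameters, and let the Gram matrix have spectrum in $[1,\kappa]$, where $\kappa\ge3$. Applying the SOR preconditioner to one vector with relative error $\varepsilon\le1/10$ then takes
$$\Theta\big(\kappa\,\log(d^2/B)\,\log(1/\varepsilon)\big)$$
rounds in the worst case. This holds provided that a reply can hold one vector and that $d^2/B$ exceeds both the word length and a fixed power of $\kappa\log(1/\varepsilon)$. The lower bound allows arbitrary randomized protocols. Hence one SOR step needs quadratically more rounds in $\kappa$ than solving the least squares problem, and a bounded number of rounds requires replies of order $d^2$ bits. A tight bound for agents that return only gradients is also given for bounded $\kappa$, small $\varepsilon$ and large $d$.

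## I. Introduction

When synchronization is expensive, a distributed method is judged by its number of communication rounds. Preconditioning can reduce this number, but the preconditioner depends on the data of all agents. The communication needed to apply it is therefore part of the cost.

We consider a server and $N$ agents. Agent $i$ holds $A_i\in\mathbb R^{n_i\times d}$ and $b_i\in\mathbb R^{n_i}$, and the linear least squares (LS) problem is
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N\tfrac12\|A_ix-b_i\|^2.\tag{1}$$
Let $H_i=A_i^TA_i$ and $H=\sum_iH_i=L+D+L^T$, where $D$ is diagonal and $L$ is strictly lower triangular. For $\omega\in(0,2)$ and $\beta\ge0$, the *SOR preconditioner* is
$$P=M^{-1},\qquad M=\tfrac1\omega(D+\beta I)+L.\tag{2}$$

The distributed IPG-SOR algorithm [1] assumes that the server obtains all the matrices $A_i$ and forms $P$. It then exchanges $d\times d$ matrices in every round. A natural improvement would be to produce the same iterates with short messages, without collecting the data, and with a comparable number of rounds. We show that this is impossible already for the first iterate, and we find the optimal trade-off. The main contributions are as follows.

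- For $I\preceq H\preceq\kappa I$ and replies of $B$ bits that can hold a vector, a deterministic protocol applies $P$ in $O(\kappa\log(2+wd^2/B)\log(1/\varepsilon))$ rounds. Here $w$ is a logarithmic word length.
- For fixed $\omega,\beta$ and $N\ge2$, every protocol needs $\Omega(\kappa\log(d^2/B)\log(1/\varepsilon))$ rounds, if $\kappa\ge3$, $\varepsilon\le1/10$ and $d^2/B\ge(\kappa\log(1/\varepsilon))^C$. Neither the content of the messages nor the local computation is restricted.
- If the server only receives products $Hv$, it needs $\Theta(\varepsilon^{-2}\log^2d)$ of them. This holds for fixed $\kappa\ge3$, $1\le\omega<2$, $\beta\le1$, small $\varepsilon$ and $d\ge\varepsilon^{-4}$.

Section II gives the model and related work. Section III presents the protocol, and Section IV proves the matching bounds. Section V treats gradient replies, and Section VI concludes.

## II. Background

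### A. IPG-SOR & the Communication Model

IPG-SOR modifies iteratively preconditioned gradient descent [2]. With $g(t)$ the gradient of (1) at $x(t)$, its updates are
$$K(t+1)=K(t)-P\big[(H+\beta I)K(t)-I\big],\qquad x(t+1)=x(t)-K(t+1)g(t).$$
The experiments in [1] start from $x(0)=0$ and $K(0)=0$, with $\omega=1.2$ and $\beta=0.01$. This initialization gives
$$x(1)=P\sum_iA_i^Tb_i.\tag{3}$$
Any implementation must therefore be able to apply $P$ to a vector.

Throughout, $\kappa\ge3$, $0<\varepsilon\le1/10$, and the data satisfy $I\preceq H\preceq\kappa I$. In the *SOR task*, the server holds $r\in\mathbb R^d$ and must output $\hat x$ such that, with probability at least $2/3$,
$$\|\hat x-\bar x\|\le\varepsilon\|\bar x\|,\qquad \bar x=Pr.\tag{4}$$

In each *round*, the server sends arbitrary messages to the agents, and each agent replies with $B\ge1$ bits. The parties know all scalar parameters, may share randomness, and may evaluate arbitrary measurable functions. Let $R^*$ be the least number of rounds in which (4) can be achieved on all admissible inputs, and put
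$$\Gamma=d^2/B.$$

### B. Related Work

Arjevani and Shamir [3] proved a lower bound of order $\sqrt\kappa\log(1/\varepsilon)$ rounds for distributed quadratic minimization, under a structural assumption on the algorithm. Without that assumption, they proved an $\Omega(d^2)$ bit bound for one round. Total bit complexity is studied in [4]. Dereziński, Epperly and Meyer [5] showed that general linear systems need $\Omega(\kappa\log(1/\varepsilon))$ matrix-vector products; see also Shamir [6]. These oracle bounds do not cover arbitrary messages or the triangular system (2). Parallel triangular solves are studied in [7], and their replacement by inner iterations in [8].

Triangular truncation can increase a spectral norm by a factor of order $\log d$ [9]. Oswald [10] used this fact, with Toeplitz examples, in his worst-case analysis of the SOR rate; see also [11]. Our construction develops this idea. It places an arbitrary skew-symmetric contraction, amplified by $\kappa$ times a logarithm, in the lower triangle of a positive definite matrix.

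The alternating chain in Section IV follows [3], and the round-by-round argument follows the pattern of pointer chasing [12]. The inner iteration in Section III is Tseng's splitting method [13]. Section V uses random-sign probing [14] and the Gaussian query technique of [15].

## III. Proposed Approach

The server learns as much of $H$ near the diagonal as one reply can carry. The remaining part of $L$ is applied by the agents.

Let $\Phi=dN(\kappa+\beta)/(\omega\varepsilon)$ and $w=\lceil C_0\log_2\Phi\rceil$, where $C_0$ is a sufficiently large absolute constant. Assume $B\ge dw$, and set
$$k=\min\Big\{d,\Big\lfloor\frac B{dw}\Big\rfloor\Big\},\qquad h=\big\lceil\log_2\lceil d/k\rceil\big\rceil,\qquad\alpha=\frac1{2\kappa(h+1)}.$$
Divide the coordinates into $\lceil d/k\rceil$ consecutive blocks of size at most $k$. Write $M=M_0+M_1$, where $M_0$ is the block diagonal part. Then $M_1=\sum_iM_{1,i}$, where $M_{1,i}$ is the part of $H_i$ below its diagonal blocks.

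> **Algorithm 1.** Applying $P$ with replies of $B$ bits.
> 1. Each agent sends the diagonal blocks of $H_i$.
> 2. The server forms $M_0$ and sets $z(0)=0$.
> 3. Steps 1–4 below are repeated $\lceil(4/\alpha)\ln(2/\varepsilon)\rceil$ times.
> 4. The server outputs the last iterate.

### A. Steps in Iteration $t$

**Step 1:** The server broadcasts $z(t)$, and agent $i$ returns $M_{1,i}z(t)$.

**Step 2:** The server computes
$$y(t)=(I+\alpha M_0)^{-1}\big(z(t)-\alpha M_1z(t)+\alpha r\big).\tag{5}$$

**Step 3:** The server broadcasts $y(t)$, and agent $i$ returns $M_{1,i}y(t)$.

**Step 4:** The server sets
$$z(t+1)=y(t)+\alpha M_1\big(z(t)-y(t)\big).\tag{6}$$

### B. Algorithm Complexity

The first reply contains at most $dk$ numbers, and every later message contains $d$ numbers. With $w$ bits per number, each message fits in $B$ bits. An iteration takes two rounds. Since $d/k\le\max\{1,2w\Gamma\}$, the total number of rounds is
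$$O\big(\kappa\ln(2+w\Gamma)\ln(1/\varepsilon)\big).\tag{7}$$

### C. Remarks

Chebyshev iteration solves (1) to relative error $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, with one vector per message. One might therefore expect (7) to be wasteful in both $\kappa$ and $d$. The next section shows that it is optimal once $\Gamma$ is large enough.

As in [1], the order of the coordinates is part of the input. The lower bound applies to any protocol that reproduces the trajectory of IPG-SOR. It makes no claim about protocols that only output its limit.

## IV. Convergence and Lower Bound Analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm i$ for the imaginary unit. Since $\omega<2$,
$$M+M^T=H+\Big(\frac2\omega-1\Big)D+\frac{2\beta}\omega I\succeq I,\qquad\text{and hence}\qquad\|P\|\le2.\tag{8}$$

### A. Convergence Proof

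**Lemma 1.** In exact arithmetic, $\|z(t+1)-\bar x\|\le(1-\alpha/4)\|z(t)-\bar x\|$.

*Proof:* Repeated bisection of the list of blocks writes $M_1$ as a sum of $h$ matrices. Each consists of submatrices of $H$ with disjoint rows and disjoint columns, so it has norm at most $\kappa$. Hence $\alpha\|M_1\|\le1/2$.

Put $e=z(t)-\bar x$, $f=y(t)-\bar x$ and $e^+=z(t+1)-\bar x$. By (5), $(I+\alpha M_0)f=e-\alpha M_1e$. Together with (6), this gives
$$e^+-f=\alpha M_1(e-f),\qquad e^+-e=-\alpha Mf.$$
Using (8),
$$\begin{aligned}\|e^+\|^2-\|e\|^2&=\|e^+-f\|^2-\|e-f\|^2+2f^T(e^+-e)\\&\le-\tfrac34\|e-f\|^2-\alpha\|f\|^2\le-\tfrac\alpha2\|e\|^2.\end{aligned}$$
The claim follows by taking square roots. ∎

**Theorem 1.** Let $\omega\in(0,2)$, $\beta\ge0$ and $B\ge dw$. Algorithm 1, with transmitted numbers rounded to $w$ bits, achieves (4) deterministically in the number of rounds (7).

*Proof:* The case $r=0$ is trivial, so scale $r$ to unit norm. Since $\|M\|\le\Phi$, we have $1/\Phi\le\|\bar x\|\le2$. Without rounding, Lemma 1 gives a final error of at most $\varepsilon\|\bar x\|/2$.

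Round each transmitted number to a multiple of $\Phi^{-a}$, where $a$ is a large absolute constant. We have $0\preceq H_i\preceq\kappa I$, and (8) gives $\|(I+\alpha M_0)^{-1}\|\le1$. Thus, while $\|z(t)\|\le5$, the transmitted numbers are bounded by $\Phi^{O(1)}$, and rounding changes $z(t+1)$ by at most $\Phi^{O(1)-a}$. The implied constants do not depend on $a$.

By Lemma 1, these changes accumulate to at most $(4/\alpha)\Phi^{O(1)-a}\le\varepsilon\|\bar x\|/2$. This also maintains $\|z(t)\|\le5$ by induction. Each number takes $O(\log\Phi)$ bits. ∎

### B. Lower Bound Proof

First, we construct a triangular matrix whose Hermitian part has prescribed bounds and which acts almost as a large imaginary scalar on one real vector.

**Lemma 2.** Let $W\ge1/2$, $\tau>0$ and $\delta=e^{-\pi\tau/W}/(8W^2)$. For every $p\ge1$, there are a strictly lower triangular $T\in\mathbb C^{p\times p}$ and a unit vector $u\in\mathbb R^p$ such that
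$$-\tfrac12I\preceq T+T^*\preceq\big(2W-\tfrac12\big)I,\tag{9}$$
$$\|Tu-\mathrm i\tau u\|\le\eta:=W\delta^{-2}e^{-\delta p/2}.\tag{10}$$

*Proof:* Let $\mathcal S=\{\zeta:-\frac14<\operatorname{Re}\zeta<W-\frac14\}$ and $\theta=\pi/(4W)\le\pi/2$. Define
$$\phi(\zeta)=e^{\mathrm i\pi(\zeta+1/4)/W},\qquad\psi(\zeta)=\frac{\phi(\zeta)-e^{\mathrm i\theta}}{\phi(\zeta)-e^{-\mathrm i\theta}}.$$
The function $\phi$ maps $\mathcal S$ conformally onto the upper half-plane. Hence $\psi$ maps $\mathcal S$ conformally onto the unit disc, and $\psi(0)=0$.

Let $\rho=|\psi(\mathrm i\tau)|\in(0,1)$. Since $\phi(\mathrm i\tau)=e^{-\pi\tau/W}e^{\mathrm i\theta}$ and $\sin\theta\ge1/(2W)$,
$$1-\rho^2=\frac{4e^{-\pi\tau/W}\sin^2\theta}{|\phi(\mathrm i\tau)-e^{-\mathrm i\theta}|^2}\ge e^{-\pi\tau/W}\sin^2\theta\ge2\delta.$$
Thus $1-\rho\ge\delta$. The function
$$f(\zeta)=\psi^{-1}\big(\zeta\,\psi(\mathrm i\tau)/\rho\big)=\sum_{l\ge1}f_l\zeta^l$$
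maps the disc onto $\mathcal S$ and satisfies $f(\rho)=\mathrm i\tau$. Set $T_{jl}=f_{j-l}$ for $j>l$.

For $0<s<1$, let $T_s$ be the corresponding matrix for $f(s\zeta)$. For $v\in\mathbb C^p$,
$$v^*(T_s+T_s^*)v=\frac1{2\pi}\int_0^{2\pi}2\operatorname{Re}f(se^{\mathrm i\vartheta})\,\Big|\sum_jv_je^{\mathrm ij\vartheta}\Big|^2d\vartheta.$$
Letting $s\to1$ proves (9). If the spectrum of a Hermitian matrix lies in an interval of length $2W$, its off-diagonal entries have modulus at most $W$. As (9) holds for every $p$, we obtain $|f_l|\le W$ for all $l$.

Finally, put $\tilde u_j=\rho^{p-j}$ for $1\le j\le p$. Then
$$\big|(T\tilde u)_j-\mathrm i\tau\tilde u_j\big|=\rho^{p-j}\Big|\sum_{l\ge j}f_l\rho^l\Big|\le\frac{W\rho^p}{1-\rho}\le\frac W\delta e^{-\delta p}.$$
We have $\|\tilde u\|\ge1$ and $\sqrt p\,e^{-\delta p/2}\le\delta^{-1/2}\le\delta^{-1}$. Hence $u=\tilde u/\|\tilde u\|$ satisfies (10). ∎

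Next, we turn $T$ into real data that each agent can form on its own. Write $T=X+\mathrm iY$ with $X,Y$ real. For a real skew-symmetric $S$, define
$$\mathcal L(S)=X\otimes(S^TS)^{1/2}+Y\otimes S.$$
This matrix is real and strictly lower triangular.

**Lemma 3.** Let $S_1,S_2$ be real skew-symmetric matrices of the same size and of norm at most $1$. Set
$$H_i=I+\mathcal L(S_i)+\mathcal L(S_i)^T,\qquad i=1,2.$$
Then $H_i\succeq\frac12I$, $\ I\preceq H\preceq(4W+1)I$ and $D=2I$. Moreover, with $\gamma=(2+\beta)/\omega$, every vector $z$ satisfies
$$\big\|M(u\otimes z)-u\otimes\big(\gamma I+\tau(S_1+S_2)\big)z\big\|\le4\eta\|z\|.\tag{11}$$

*Proof:* Take a complex orthonormal eigenbasis of $S_i$. A basis vector $\xi$ has eigenvalue $\pm\mathrm is$ with $0\le s\le1$, and $(S_i^TS_i)^{1/2}\xi=s\xi$. On $\mathbb C^p\otimes\xi$, the matrix $\mathcal L(S_i)$ therefore acts as $sT$ or $s\overline T$. These subspaces form an orthogonal decomposition, so (9) gives $\frac12I\preceq H_i\preceq(2W+\frac12)I$.

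By construction, $D=2I$ and $M=\gamma I+\mathcal L(S_1)+\mathcal L(S_2)$. Since $u$ is real, (10) gives $\|Xu\|\le\eta$ and $\|Yu-\tau u\|\le\eta$. This proves (11). ∎

The last lemma shows that a protocol with short messages can follow a chain of random rotations by only one link per round. We use concentration on $SO(n)$ [16, Theorem 5.17]. There is an absolute $c_0>0$ such that, if $n\ge3$, $U$ is Haar distributed on $SO(n)$, and $\varphi$ is $\lambda$-Lipschitz in the Frobenius norm, then
$$\Pr\big[\varphi(U)\ge\mathbb E\varphi(U)+y\big]\le e^{-c_0ny^2/\lambda^2},\qquad y\ge0.\tag{12}$$

**Lemma 4.** Let $U_1,\dots,U_m$ be independent Haar matrices in $SO(n)$, $n\ge3$. Agent 1 holds those with odd index, agent 2 holds those with even index, and the server holds none. Fix a unit vector $v_0$ and put $v_j=U_jv_{j-1}$. Consider a deterministic protocol with $R$ rounds whose replies total at most $J\ge1$ bits. For $R<j\le m$ and any unit vector $\hat v$ determined by the replies,
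$$\mathbb E|\hat v^Tv_j|\le C_1\,j\,(J/n^2)^{1/4},$$
where $C_1\ge1$ is an absolute constant.

*Proof:* We may assume $J\le n^2$. Let $s=\lceil\sqrt J\rceil\le n$, and append empty rounds so that there are $m$ rounds. Let $\mathcal F_j$ consist of $U_1,\dots,U_j$ and all replies in the first $j$ rounds.

Given $\mathcal F_j$, the inputs of the two agents are independent. This follows by induction on $j$. The server's messages in round $j$ are determined by $\mathcal F_{j-1}$, so passing to $\mathcal F_j$ reveals one function of each input separately.

Define $a_j=\sup_Q\mathbb E\|Qv_j\|$, where $Q$ ranges over orthogonal projectors of rank at most $s$ that are functions of $\mathcal F_{j-1}$. Since $v_1$ is uniform on the sphere, $a_1\le\sqrt{s/n}$.

Fix $1\le j<m$. Let $\mathcal G$ consist of $\mathcal F_{j-1}$ and the round-$j$ reply of the agent holding $U_{j+1}$. Let $Z$ consist of $U_j$ and the round-$j$ reply of the other agent, so that $\mathcal F_j=(\mathcal G,Z)$. Given $\mathcal G$, the variable $Z$ is independent of $U_{j+1}$ and has the same law as it has given $\mathcal F_{j-1}$.

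The matrix $\mathbb E[v_jv_j^T\mid\mathcal F_{j-1}]$ has trace one. Let $Q_0$ project onto its $s$ leading eigenvectors, and put $v'=(I-Q_0)v_j$. Then
$$\mathbb E\|Q_0v_j\|\le a_j,\qquad\mathbb E[v'v'^T\mid\mathcal G]\preceq I/s.\tag{13}$$
Let $Q$ be a projector of rank at most $s$ determined by $\mathcal F_j$. For deterministic $V\in SO(n)$, define $\varphi_{\mathcal G}(V)=\mathbb E[\,\|QVv'\|\mid\mathcal G]$. Since $Q$ and $v'$ are functions of $(\mathcal G,Z)$, conditional independence gives
$$\mathbb E\|Qv_{j+1}\|\le\mathbb E\|Q_0v_j\|+\mathbb E\|QU_{j+1}v'\|\le a_j+\mathbb E\,\varphi_{\mathcal G}(U_{j+1}).$$

For each value of $\mathcal G$, the Haar mean of $\varphi_{\mathcal G}$ is at most $\sqrt{s/n}$. By (13),
$$|\varphi_{\mathcal G}(V)-\varphi_{\mathcal G}(V')|\le\mathbb E[\,\|(V-V')v'\|\mid\mathcal G]\le\|V-V'\|_F/\sqrt s.$$
Now condition only on $U_1,\dots,U_{j-1}$. Then $U_{j+1}$ is Haar distributed, and $\mathcal G$ takes at most $2^J$ values. A union bound and (12) yield
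$$\Pr\big[\varphi_{\mathcal G}(U_{j+1})\ge\sqrt{s/n}+y\big]\le\min\{1,\,2^Je^{-c_0nsy^2}\}.$$
Integrating over $y$, we get
$$a_{j+1}\le a_j+\sqrt{s/n}+O\big(\sqrt{J/(ns)}\big)\le a_j+C_1(J/n^2)^{1/4}.$$
For $j>R$, the projector $\hat v\hat v^T$ is a function of $\mathcal F_{j-1}$, so $\mathbb E|\hat v^Tv_j|\le a_j$. ∎

We can now prove the main theorem.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $N\ge2$, $\omega\in(0,2)$, $\beta\ge0$, $\kappa\ge3$, $0<\varepsilon\le1/10$ and $\Gamma=d^2/B\ge(\kappa\ln(1/\varepsilon))^C$. Then
$$R^*+1\ \ge\ \frac1{126}\cdot\frac{\omega}{2+\beta}\cdot\kappa\,\ln\frac{d^2}B\,\ln\frac1\varepsilon.\tag{14}$$
The bound holds even if $D=2I$ and $r$ is known to all parties. It also holds for computing the iterate $x(1)$ in (3) with relative error $\varepsilon$.

*Proof:* **Parameters.** Set
$$W=\frac{\kappa-1}4,\qquad\tau=\frac{W\ln\Gamma}{4\pi},\qquad\delta=\frac{\Gamma^{-1/4}}{8W^2},$$
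$$m=\Big\lceil4\tau\ln\frac{4\tau}\varepsilon\Big\rceil,\qquad p=\Big\lceil\frac2\delta\ln\frac{16W}{\delta^2\varepsilon}\Big\rceil,\qquad n=\Big\lfloor\frac d{p(m+1)}\Big\rfloor.$$
Since $\Gamma\ge6^C$, we have $\tau\ge1$ for large $C$. Lemma 2 applies with $\eta\le\varepsilon/16$.

Put $\Lambda=\kappa\ln\Gamma\ln(1/\varepsilon)\le\Gamma^{1/C}\ln\Gamma$. Then $m=O(\Lambda^2)$ and $p=O(\Gamma^{1/4}\Lambda^3)$, so
$$\frac{d^2}{p^2(m+1)^2m^5B}=\Omega\big(\Gamma^{1/2}\Lambda^{-20}\big).$$
The right side exceeds any prescribed constant when $C$ is large. We may therefore assume
$$n\ge3,\qquad C_1m\,(2mB/n^2)^{1/4}\le\tfrac14.\tag{15}$$

Define $q\in(0,1)$ by $q^{-1}-q=\gamma/\tau$, where $\gamma=(2+\beta)/\omega>1$. Then $\ln(1/q)=\operatorname{arsinh}(\gamma/(2\tau))$, and consequently
$$\frac1{4\tau}\le\ln\frac1q\le\frac\gamma{2\tau},\qquad q^m\le\frac\varepsilon{4\tau}.\tag{16}$$

**The instance.** Take $U_j$ and $v_j$ from Lemma 4. Divide $\mathbb R^{(m+1)n}$ into blocks $0,\dots,m$ of size $n$. For $1\le j\le m$, place $U_j$ in block $(j,j-1)$ and $-U_j^T$ in block $(j-1,j)$. These two blocks belong to $S_1$ if $j$ is odd and to $S_2$ if $j$ is even. All other blocks are zero. Each $S_i$ is a direct sum of orthogonal skew-symmetric matrices and zeros, so $\|S_i\|\le1$.

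Form $H_1,H_2$ as in Lemma 3, so that $I\preceq H\preceq\kappa I$. Let
$$r=(\tau/q)\,u\otimes(v_0,0,\dots,0).$$
This vector does not depend on the $U_j$. If $d>p(m+1)n$, extend $H_1,H_2$ by identity blocks and $r$ by zeros. The added coordinates decouple and are ignored below.

Set $A_i=H_i^{1/2}$ and $b_i=\frac12A_i^{-1}r$ for $i=1,2$, and give zero data to all other agents. By (3), $x(1)=Pr=\bar x$.

**The solution.** Let $z$ have blocks $z_j=(-q)^jv_j$, and consider $(\gamma I+\tau(S_1+S_2))z$. Its block $0$ is $(\gamma+\tau q)v_0=(\tau/q)v_0$. For $0<j<m$, its block $j$ is $(\gamma-\tau/q+\tau q)z_j=0$. Its block $m$ is $(\gamma-\tau/q)z_m=-\tau qz_m$.

By (8), (11), (16) and $\|z\|\ge1$,
$$\|\bar x-u\otimes z\|\le2\big(\tau q^{m+1}+4\eta\|z\|\big)\le\varepsilon\|z\|.$$
Let $\hat z=(u^T\otimes I)\hat x$. Whenever (4) holds,
$$\|\hat z-z\|\le\|\hat x-u\otimes z\|\le\varepsilon(1+\varepsilon)\|z\|+\varepsilon\|z\|\le3\varepsilon\|z\|.\tag{17}$$

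**The number of rounds.** Consider a successful protocol with $R$ rounds. Fix its random seed so that (17) has probability at least $2/3$ over the $U_j$. We claim that
$$q^{R+1}\le5\varepsilon.\tag{18}$$
If $R\ge m$, this follows from (16), so assume $R<m$.

Let $\hat v_j$ be a unit vector parallel to $\hat z_j$, or a fixed unit vector if $\hat z_j=0$. The distance from $z_j$ to the line spanned by $\hat v_j$ gives
$$\|\hat z_j-z_j\|^2\ge q^{2j}\big(1-|\hat v_j^Tv_j|^2\big)\ge q^{2j}\big(1-|\hat v_j^Tv_j|\big).$$
Lemma 4 with $J=2mB$ and (15) give $\mathbb E|\hat v_j^Tv_j|\le1/4$ for $R<j\le m$. By Markov's inequality, with probability at least $1/2$,
$$\|\hat z-z\|^2\ge\frac12\sum_{j=R+1}^mq^{2j}\ge\frac12\big(q^{2R+2}-q^{2m+2}\big)\|z\|^2.$$
This event intersects the event (17). Hence $q^{2R+2}\le18\varepsilon^2+q^{2m+2}\le19\varepsilon^2$, which proves (18).

Finally, $\ln(1/(5\varepsilon))\ge0.3\ln(1/\varepsilon)$ and $\tau\ge\kappa\ln\Gamma/(24\pi)$. By (16) and (18),
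$$R+1\ge\frac{2\tau}\gamma\ln\frac1{5\varepsilon}\ge\frac{\kappa\ln\Gamma\,\ln(1/\varepsilon)}{40\pi\gamma},$$
which implies (14). ∎

**Corollary 3. (Optimal Trade-off)** Fix $\omega\in(0,2)$ and $\beta\ge0$, and let $N\ge2$.

(a) If $B\ge dw$ and $d^2/B\ge\max\{w,(\kappa\ln(1/\varepsilon))^C\}$, then
$$R^*+1=\Theta\big(\kappa\ln(d^2/B)\ln(1/\varepsilon)\big),$$
with constants depending only on $\omega$ and $\beta$.

(b) If $\kappa$ and $\varepsilon$ are also fixed, every protocol with $R\ge1$ rounds needs $B\ge d^2e^{-O(R)}$.

*Proof:* In (a), $\ln(2+w\Gamma)=O(\ln\Gamma)$, so Theorems 1 and 2 match. In (b), either $\Gamma$ is below the constant threshold of Theorem 2, or (14) gives $\ln\Gamma=O(R)$. ∎

For example, take two agents, $\kappa=3$, $\varepsilon=1/10$ and the parameters $\omega,\beta$ used in [1]. Gradient descent with step size $1/2$ solves (1) to this accuracy in four rounds. Yet the first iterate of IPG-SOR needs $\Theta(\log d)$ rounds, even with replies of $d^{1.99}$ bits.

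## V. Agents That Return Only Gradients

In Algorithm 1, the agents apply parts of their lower triangles. In [1], their replies during the iterations are only gradients and products with $H_i$, up to known terms. We now count how many such replies the SOR task requires when the server has no other access to $H$.

A *query* is a vector $v$, chosen adaptively, and its answer is the exact product $Hv$. Separate answers from the agents do not help in the worst case, since one may have $H_i=H/N$.

**Theorem 4.** Let $1\le\omega<2$, $0\le\beta\le1$, $\kappa\ge3$ and $d\ge2$.

(a) A randomized algorithm achieves (4) with $O(\kappa^2\varepsilon^{-2}\ln^2d)$ queries.

(b) There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-4}$, every randomized algorithm achieving (4) needs at least $c\,\varepsilon^{-2}\ln^2d$ queries.

*Proof of (a):* Let $h=\lceil\log_2d\rceil$. For a dyadic interval $\mathcal I$ of length $2^j$, $1\le j\le h$, let $\Pi_{\mathcal I}^-$ and $\Pi_{\mathcal I}^+$ be the coordinate projectors onto its first and second halves. Indices above $d$ are omitted. For $j=0$, let both project onto the single coordinate in $\mathcal I$.

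Choose $j$ uniformly from $\{0,\dots,h\}$, and choose independent random signs $\xi_{\mathcal I}$ for the intervals of length $2^j$. With $\chi_0=1/\omega$ and $\chi_j=1$ otherwise, put
$$\hat M=\frac\beta\omega I+(h+1)\chi_j\Big(\sum_{\mathcal I}\xi_{\mathcal I}\Pi_{\mathcal I}^+\Big)H\Big(\sum_{\mathcal I}\xi_{\mathcal I}\Pi_{\mathcal I}^-\Big).$$
Then $\mathbb E\hat M=M$ and $\|\hat M\|\le\mu:=(h+2)\kappa$. A product with $\hat M$ costs one query.

Starting from $z(0)=0$, use independent copies $\hat M_t$ in the iteration
$$z(t+1)=z(t)-\alpha_t\big(\hat M_tz(t)-r\big),\qquad\alpha_t=\frac4{t+16\mu^2}.$$
Let $e_t=\mathbb E\|z(t)-\bar x\|^2$. Using (8) and $\hat M_tz(t)-r=\hat M_t(z(t)-\bar x)+(\hat M_t-M)\bar x$, we obtain
$$e_{t+1}\le(1-\alpha_t+2\alpha_t^2\mu^2)e_t+2\alpha_t^2\mu^2\|\bar x\|^2\le(1-\alpha_t/2)e_t+2\alpha_t^2\mu^2\|\bar x\|^2.$$
Induction gives $e_t\le32\mu^2\|\bar x\|^2/(t+16\mu^2)$. By Markov's inequality, $t\ge96\mu^2/\varepsilon^2$ suffices. ∎

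*Proof of (b):* We hide $d$ random signs in $H$. Their effect on $M$ is larger than their effect on a query by a logarithmic factor.

**The instance.** Let $s=\lceil\varepsilon^{-2}\rceil$ and $p=\lfloor d/s\rfloor\ge\sqrt d/4$. By padding with a block $2I$, we may assume $d=sp$. Taking $\varepsilon_0$ small makes $p$ as large as needed. Divide the coordinates into $s$ consecutive segments of length $p$.

Let $\xi$ be uniform in $\{\pm1\}^d$, and put $\sigma=72\varepsilon/\ln p$. For distinct $j,l$ in the same segment, define
$$\Delta_{jl}=\sigma\,\frac{\xi_j-\xi_l}{j-l},$$
and set all other entries of $\Delta$ to zero. By Hilbert's inequality, the matrix with off-diagonal entries $1/(j-l)$ and zero diagonal has norm at most $\pi$. Hence $\|\Delta\|\le2\pi\sigma$. Row and column sums show that the strictly lower part $L_\Delta$ of $\Delta$ satisfies
$$\|L_\Delta\|\le2\sigma(1+\ln p)\le288\varepsilon.$$

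Independently, let $E$ be a symmetric matrix with independent centered Gaussian entries on and above the diagonal. Their variance is $\nu^2/d$ off the diagonal and $2\nu^2/d$ on it, where $\nu$ is a small absolute constant. Set
$$H=2I+\Delta+E,\qquad r=\gamma\mathbf 1,\qquad\gamma=(2+\beta)/\omega\le3.$$
Then $M=\gamma I+L_\Delta+E_0+E_1$. Here $E_0$ is the contribution of $E$ within the segments, and $E_1$ is the part of $H$ below its diagonal segment blocks.

An $l\times l$ matrix with independent centered Gaussian entries of variance at most $a^2$ has norm $O(a\sqrt l)$ with probability at least $1-2e^{-l}$ [17, Theorem 4.4.5]. Apply this to the two triangles of $E$, to $E_1$, and to each block of $E_0$. For small $\nu$ and $\varepsilon_0$, with probability at least $0.99$,
$$\|E\|\le0.01,\qquad\|E_1\|\le0.01,\qquad\|E_0\|\le\varepsilon.$$
On this event, $I\preceq H\preceq3I$ and $\|M-\gamma I\|\le1/50$. By (8), it follows that $\|\bar x-\mathbf 1\|\le\sqrt d/25$.

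**Recovering the signs.** Summing over pairs $j>l$ in a common segment,
$$\xi^TL_\Delta\mathbf 1=\sigma\sum\frac1{j-l}-\sigma\sum\frac{\xi_j\xi_l}{j-l}.$$
The first sum is at least $s\ln p!\ge d(\ln p-1)$. The second has mean zero and variance at most $2d$, so it is at most $d$ with probability at least $0.99$. On both events,
$$\xi^TL_\Delta\bar x\ge\sigma d(\ln p-2)-\tfrac{288}{25}\varepsilon d\ge24\varepsilon d.$$

Suppose an algorithm achieves (4) with $k$ queries. Querying the restriction of $\hat x$ to each segment determines $E_1\hat x$. Thus $k+s$ queries determine
$$y=r-(\gamma I+E_1)\hat x=L_\Delta\bar x+E_0\bar x+(\gamma I+E_1)(\bar x-\hat x).$$
When (4) also holds, the last two terms have total norm at most $6\varepsilon\sqrt d$. Then $\xi^Ty\ge18\varepsilon d$ and $\|y\|\le306\varepsilon\sqrt d$. Hence, after fixing the random seed of the algorithm, the event
$$\mathcal E=\{y\ne0,\ \ \xi^Ty\ge\sqrt d\,\|y\|/17\}$$
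has probability at least $1/2$.

**Information in the answers.** If $k+s>d$, the claim follows from $\varepsilon^{-2}=O(\sqrt d)$. Otherwise, we may take the queries $v_1,\dots,v_{k+s}$ to be orthonormal. Let $\mathbb P$ be the joint law of $\xi$ and the answers. Let $\mathbb P_0$ be that law when the queries are answered by $2I+E$ instead. Under $\mathbb P_0$, the vector $y$ is independent of $\xi$, so Hoeffding's inequality gives $\mathbb P_0(\mathcal E)\le e^{-d/578}$.

Let $\Pi_t$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry of $H$, the earlier answers determine $(I-\Pi_t)Hv_t$. By orthogonal invariance of $E$, as in [15], the conditional law of $\Pi_tHv_t$ given $\xi$ and those answers is
$$\mathcal N\Big(\Pi_t(2I+\Delta)v_t,\ \frac{\nu^2}d\big(\Pi_t+v_tv_t^T\big)\Big).$$
Under $\mathbb P_0$, only the term $\Delta$ is absent. Each query therefore adds at most $d\|\Delta\|^2/(2\nu^2)$ to the Kullback–Leibler divergence. The chain rule and data processing give
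$$\frac{2\pi^2\sigma^2d\,(k+s)}{\nu^2}\ge\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb P_0(\mathcal E)}-\ln2\ge\frac d{1156}-\ln2.$$
Thus $k+s=\Omega(\varepsilon^{-2}\ln^2p)$. Since $s\le2\varepsilon^{-2}$ and $p\ge\sqrt d/4$ is large, the claim follows. ∎

## VI. Conclusion

We have determined the number of rounds needed to apply the SOR preconditioner to distributed LS data, up to constants, in the parameter range of Corollary 3. In the worst case, the iterates of IPG-SOR cannot be reproduced in a bounded number of rounds with replies of $o(d^2)$ bits, even when the condition number is at most $3$. With short messages, its first iterate costs more rounds than the solution of the LS problem. The exponent $C$ in Theorem 2 has not been optimized, and the optimal dependence on $\kappa$ in Theorem 4 remains open.
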